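# How Many Orders Do Upper $L$-Statistics Need? Lower Bounds for Gaussian Mean Change-Point Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper $L$-statistic of order $k$ adds the $k$ largest squared CUSUM coordinates at each split. A few orders are often combined in order to adapt to unknown sparsity. This paper determines the limits of that strategy for $n$ independent $p$-dimensional Gaussian observations with known identity covariance, an interior change, and $\log\log n=o(\log p)$. The lower bounds cover every test that is a function of the complete paths of the statistics, with orders chosen in advance. With $m\ge2$ optimally chosen orders, the required signal energy exceeds the minimax energy by a worst-case factor of order $(\log p/\log\log p)^{1/(m-1)}$. Rate-optimal adaptation therefore needs at least a constant multiple of $\log\log p$ orders, and that many suffice. Libraries of fixed and proportional orders lose a factor of order at least $\log p/\log\log p$. For sparsities sufficiently far below $\sqrt p$, we find the optimal factor with its exact constant. The main tool is a coupling that conceals a changed coordinate at all splits simultaneously.

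**Keywords:** adaptive testing; change point; coupling; detection boundary; $L$-statistic; minimax lower bound.

## 1 Introduction

A change in a high-dimensional mean may affect one coordinate or all of them, and the number $s$ of affected coordinates is rarely known. A common response is to compute several scans, each suited to some range of $s$, and to merge their $p$-values. This raises two design questions: how many scans are needed, and which ones?

Without a restriction on the test, the attainable performance is well understood. For Gaussian sequences, Ingster (1997) and Donoho and Jin (2004) found the sparse detection boundary, and Collier, Comminges and Tsybakov (2017) obtained nonasymptotic rates. Change-point versions are due to Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021). The adaptive test in the latter paper uses about $\log p$ thresholds, as does the count test of Abdalla, Paouris and Vershynin (2026).

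Another line of work aggregates by rank. Sums of the largest squared coordinates were studied by Kim and Akritas (2010) and by Ma, Feng and Wang (2024), who combine a dyadic family of orders. For change points, Wang and Feng (2023) combine the maximum with the sum. Yan, Zhuang and Feng (2026) develop null theory, calibration and Cauchy combination for scans of fixed order $k$ and of proportional order $\lceil qp\rceil$. Their implementation uses four orders. We ask how much any refinement of such a procedure can gain.

The closest negative results concern a single Gaussian vector. Arias-Castro, Candès and Plan (2011) show that the sum and maximum tests are each suboptimal at moderate sparsity. Kock and Preinerstorfer (2023) exhibit detectable alternatives against which both tests, and hence their union, are inconsistent. These results concern particular rejection regions. A scan supplies $n-1$ dependent values for each order, and failure of the individual tests does not show that this whole array is uninformative.

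The paper makes three contributions, all in the Gaussian model with known identity covariance.

First, for an arbitrary library of orders, we bound the total variation distance between the null and alternative laws of the complete array. The bound holds at every change location. For interior changes sufficiently sparser than $\sqrt p$, a scan of one order in the library matches it up to arbitrarily small relative margins.

Second, for interior changes and all sparsity levels together, we show that the best library of $m\ge2$ orders loses a factor of order $(\log p/\log\log p)^{1/(m-1)}$. No library of fixed and proportional orders improves on the rate of the maximum–sum pair.

Third, over sparse ranges we compute the exact asymptotic loss and give orders that attain it.

The upper bounds follow the familiar analysis of thresholding tests, so the novelty lies mainly in the lower bounds. Section 2 treats a given library, Section 3 optimizes over libraries, and Section 4 concludes. The appendix contains the proofs.

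## 2 Detection by a library of orders

### 2.1 Problem formulation and assumptions

The data are
$$
X_i=\nu+\delta\,\mathbf 1(i>\tau)+e_i\in\mathbb R^p,\qquad i=1,\dots,n,
$$
where $\nu$ is unknown. The null hypothesis is $H_0:\delta=0$.

**Assumption 2.1.** The errors $e_i$ are independent $N(0,I_p)$ vectors, and $n\ge3$. In statements about large $p$, also $\log\log n=o(\log p)$.

This assumption is in force throughout. Put $S_r=\sum_{i\le r}X_i$, $v_r=(r/n)(1-r/n)$, and
$$
Y(r)=\frac{(r/n)S_n-S_r}{\sqrt{nv_r}},\qquad d=\sqrt{nv_\tau}\,\delta .
$$
Let $F_k(y)$ be the sum of the $k$ largest squared entries of $y$, and let $Q_k(r)=F_k\{Y(r)\}$.

A *library* is a deterministic set $\mathcal K\subset\{1,\dots,p\}$, which may depend on $n$ and $p$. A *$\mathcal K$-test* is any measurable $[0,1]$-valued function of
$$
\mathbf Q_{\mathcal K}=\bigl(Q_k(r):k\in\mathcal K,\ 1\le r<n\bigr).
$$
This class allows every boundary weight, trimming and combination rule. It contains the tests of Yan, Zhuang and Feng (2026) when their estimated nuisance inputs are replaced by population values. Write $\mathrm{TV}_{\mathcal K}(\tau,d)$ for the total variation distance between the laws of $\mathbf Q_{\mathcal K}$ under $H_0$ and under $(\tau,d)$.

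Fix $\alpha\in(0,1)$ and $\epsilon_0\in(0,1/3]$. Let $\mathcal I=\{r:\epsilon_0\le r/n\le1-\epsilon_0\}$ and
$$
\Theta(s,\rho)=\{(\tau,d):\tau\in\mathcal I,\ \|d\|_0\le s,\ \|d\|_2^2\ge\rho\}.
$$
The *risk* of a test on a set of alternatives is its largest type I error plus its largest type II error. Constants $c,C$ depend at most on $\alpha$, $\epsilon_0$ and their subscripts.

Orders and sparsities are measured on the logarithmic scales
$$
L=\log p,\qquad t_k=\log(p/k),\qquad u_s=\log(p/s^2).
$$
For $t\ge u\ge0$, define
$$
g(t,u)=\sqrt{2t}-\sqrt{t-u},\qquad
\mu_{\mathcal K}(u)=\min\{g(t_k,u):k\in\mathcal K,\ t_k\ge u\},
$$
with $\min\emptyset=\infty$. The function $\mu_{\mathcal K}$ is nondecreasing, and $g(t,u)\ge(\sqrt2-1)\sqrt t$.

To interpret $g$, note that order $k$ retains coordinates above roughly $\sqrt{2t_k}$. At amplitude $g(t_k,u_s)$, roughly $\sqrt k$ of the $s$ changed coordinates pass this level. This is the size of the null fluctuation in the number of coordinates that pass it.

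### 2.2 Lower bounds for the complete paths

**Theorem 2.1 (Sparse changes).** For each $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ with the following property. Let $\mathcal K$ be any library and let $1\le\tau<n$. Let $d$ have $s$ entries equal to $\mu>0$ and all others zero. If
$$
u_s\ge C_\varepsilon\log(2+\mu)\qquad\text{and}\qquad
\mu\le(1-\varepsilon)\,\mu_{\mathcal K}\{(1-\varepsilon)u_s\},
$$
then
$$
\mathrm{TV}_{\mathcal K}(\tau,d)\le e^{-\varepsilon u_s/16}+C_\varepsilon p^{-\varepsilon/16}\log n .
$$

The bound does not involve the size of the library. It applies even to a test that is told $\tau$, $s$ and $\mu$.

The proof finds a band of heights in which the library sees only the number of coordinates and their sum of squares. A changed coordinate in this band can share its energy with other coordinates without being noticed. It still stays in the band for too long to resemble noise. We therefore divide its stay among many coordinates, which exchange roles when their paths meet.

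Dense changes impose a separate requirement: some order must be large.

**Proposition 2.2 (Dense changes).** Suppose that $t_k\ge t$ for all $k\in\mathcal K$, where $t\ge C$. Let $d$ have $s\le p/2$ entries equal to $1$ and all others zero. Then, for every $\tau$,
$$
\mathrm{TV}_{\mathcal K}(\tau,d)\le Csp^{-1/2}e^{-t/10}+Cp^{-1/32}\log n .
$$

### 2.3 A matching scan of one order

Let $\bar F_k$ be the null mean of $Q_k(r)$, which does not depend on $r$. Put $\eta_k=\sqrt{k(1+t_k)}$. For $k<p$, define
$$
T_k=\mathbf 1\Bigl\{\max_{r\in\mathcal I}Q_k(r)>\bar F_k+t_k^{1/8}\eta_k\Bigr\}.
$$

**Theorem 2.3 (Power of one order).** The type I error of $T_k$ is at most $Ct_k^{-1/4}$. If $\varepsilon\in(0,1]$, $u_s\ge0$ and $t_k\ge\max(C_\varepsilon,u_s)$, then its type II error is at most $\varepsilon$ throughout
$$
\Theta\bigl(s,\ (1+\varepsilon)^2s\,g^2(t_k,u_s)\bigr).
$$

Theorems 2.1 and 2.3 differ only by the factors $1\pm\varepsilon$. In their common range, neither combining orders nor using the whole path improves on the best single scan beyond these factors.

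## 3 The cost of a small library

### 3.1 The minimax benchmark

Let $\rho_*(s)$ be the infimum of those $\rho$ for which some test based on the full data has risk at most $\alpha$ on $\Theta(s,\rho)$. It is nondecreasing in $s$. For $0<u\le L$, put
$$
\mu_*(u)=\min_{u\le t\le L}g(t,u)=
\begin{cases}\sqrt u,&u\le L/2,\\ \sqrt{2L}-\sqrt{L-u},&u>L/2.\end{cases}
$$
Then $u\le\mu_*^2(u)\le2u$. The next statement is the Ingster–Donoho–Jin boundary in the uniform form needed here.

**Proposition 3.1.** We have $\rho_*(s)\le C\sqrt p$ for all $s$. Moreover, $\rho_*(s)/\{s\mu_*^2(u_s)\}\to1$ uniformly as $u_s\to\infty$.

The minimizing level is $t=\min(2u,L)$, which is the most informative threshold of Donoho and Jin (2004). It corresponds to the order $k\approx\max(1,s^4/p)$. The matching rule $k\approx s$, suggested by the simulations of Ma, Feng and Wang (2024) and Yan, Zhuang and Feng (2026), is thus not optimal asymptotically in general.

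For a set $\mathcal S$ of sparsities, define the *cost* of a library by
$$
\mathcal R(\mathcal K;\mathcal S)=\inf\Bigl\{R:\text{some $\mathcal K$-test has risk at most $\alpha$ on }\bigcup_{s\in\mathcal S}\Theta\bigl(s,R\rho_*(s)\bigr)\Bigr\}.
$$
The cost is at least one. We write $\mathcal R(\mathcal K)$ when $\mathcal S=\{1,\dots,p\}$.

### 3.2 Adaptation over all sparsity levels

**Theorem 3.2 (Cost of $m$ orders).** For all sufficiently large $p$ and all $m\ge2$,
$$
c\Bigl(\frac{\log p}{\log\log p}\Bigr)^{1/(m-1)}
\le\min_{|\mathcal K|\le m}\mathcal R(\mathcal K)\le
C\Bigl(\frac{\log p}{\log\log p}\Bigr)^{1/(m-1)} .
$$
In particular, libraries of $m_p$ orders can have bounded cost if and only if $\liminf m_p/\log\log p>0$.

**Corollary 3.3 (Fixed and proportional orders).** Fix $k_0\ge1$ and $q_0\in(0,1)$. Suppose that every $k\in\mathcal K$ satisfies $k\le k_0$ or $k\ge q_0p$. There is an absolute constant $C$ such that $\mathrm{TV}_{\mathcal K}(\tau,d)\to0$ when $d$ has
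$$
s=\lfloor\sqrt p/(\log p)^{C}\rfloor
$$
nonzero entries, each equal to $\sqrt{(\log p)/6}$. Consequently, $\mathcal R(\mathcal K)\ge c\log p/\log\log p$ for large $p$.

By Theorem 2.3, the single order $\lfloor s^4/p\rfloor$ detects interior changes of this sparsity already at amplitude $\sqrt{3C\log\log p}$. The proof of Theorem 3.2 also shows that $\{1,p\}$ has cost $O(\log p/\log\log p)$. Adding fixed and proportional orders to that pair cannot improve its rate.

### 3.3 Exact constants over sparse ranges

For $R\ge1$, define
$$
\xi_+(R)=(\sqrt{2R}+\sqrt{R-1})^2,\qquad
\xi_-(R)=\begin{cases}(\sqrt{2R}-\sqrt{R-1})^2,&R\le2,\\1,&R>2.\end{cases}
$$
The function $\xi_+$ increases from $2$ to infinity, and $\xi_-$ decreases from $2$ to $1$. Solving a quadratic in $\sqrt{t/u-1}$ shows that, for $t\ge u>0$,
$$
g^2(t,u)\le Ru\quad\Longleftrightarrow\quad \xi_-(R)\le t/u\le\xi_+(R).\tag{1}
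$$

**Theorem 3.4 (Exact cost).** Let $\underline u\to\infty$ with $\underline u\le L/2$, and put $\mathcal S=\{s:u_s\ge\underline u\}$. For $m=m_p\ge1$, let $R_p\ge1$ be the unique solution of
$$
\xi_+(R_p)^m\,\xi_-(R_p)^{1-m}=L/\underline u .
$$
If $\log R_p=o(\underline u)$, then
$$
\min_{|\mathcal K|\le m}\mathcal R(\mathcal K;\mathcal S)=\{1+o(1)\}R_p .
$$

The growth condition holds whenever $\underline u/\log\log p\to\infty$. The optimal levels $t_k$ form a geometric progression starting at $L$. If $y=(L/\underline u)^{1/m}\ge9$, the solution is $R_p=(\sqrt{2y}-\sqrt{y-1})^2$.

For example, take the range $s\le p^{0.49}$, so that $L/\underline u=50$. The optimal limiting costs of one, two and three orders are $9$, about $1.69$, and about $1.22$. The optimal pair is approximately $\{1,p^{0.86}\}$. By Theorem 2.1, every library in Corollary 3.3 has cost at least $9-o(1)$ on this range.

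## 4 Conclusion

In the Gaussian model, the placement of the orders determines the first-order sparse detection performance of upper $L$-statistics. Recalibration and recombination cannot repair a gap between fixed and proportional orders. The remedy is to add orders with $\log(p/k)$ geometrically spaced, and rate-optimal adaptation takes about $\log\log p$ of them.

Our lower bounds concern deterministic libraries and known scales. They do not cover data-selected orders, studentized paths or dependent coordinates. The upper bounds concern interior changes. Allowing all locations introduces the additional $\log\log n$ effects identified by Liu, Gao and Samworth (2021).

## Appendix A: Proofs

Section A.1 collects preliminary bounds. Sections A.2 and A.3 construct the coupling, and Section A.4 proves the stated results. The coupling adapts two classical devices: exchanging paths when they meet (Karlin and McGregor, 1959) and adding squared radial diffusions (Shiga and Watanabe, 1973).

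### A.1 Path representation and preliminary bounds

Let $P$ be the law on $C(\mathbb R)$ of the stationary Ornstein–Uhlenbeck process $U$ with covariance $e^{-|x-x'|/2}$. Given its value at one time, its two outward halves are independent solutions of $dU=-\tfrac12U\,dx+dW$. We call this evolution *free*.

Put $x_r=\log[r(n-\tau)/\{\tau(n-r)\}]$. These points lie in an interval of length less than $2\log n$. Comparing means and covariances, we may write
$$
Y_j(r)=U_j(x_r)+d_je^{-|x_r|/2},
$$
where the $U_j$ are independent with law $P$. The path $z=U+\mu e^{-|\cdot|/2}$ has density $\ell(z)=\exp\{\mu z(0)-\mu^2/2\}$ with respect to $P$. Thus $z(0)\sim N(\mu,1)$, and $z$ evolves freely in both directions from time zero.

The Borell–TIS inequality provides an absolute constant $c_0$ such that
$$
P\Bigl(\sup_{[0,1]}U\ge y\Bigr)\le e^{-(y-c_0)^2/2},\qquad y\ge c_0.\tag{A.1}
$$

Let $\varphi$ be a symmetric measurable $[0,1]$-valued function of $p'$ paths. For a tuple $y$ of $N\le p'$ paths, write
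$$
\varphi^\circ(y)=\int\varphi(y,\cdot)\,dP^{p'-N}-\int\varphi\,dP^{p'}.
$$

**Lemma A.1.** Let $V$ be a random $N$-tuple, let $\omega$ be a $[0,1]$-valued random variable, and let $B,K\ge1$. Suppose that, for each nonempty $S\subset\{1,\dots,N\}$, the measure $\mathbb E[\omega\mathbf 1(V_S\in\cdot)]$ has a density $f_S$ with respect to $P^{S}$, and that $\|f_S\|_2^2\le BK^{|S|}$. Then
$$
|\mathbb E\,\omega\varphi^\circ(V)|\le2N\sqrt{BK/p'} .
$$

*Proof.* Since $|\varphi^\circ|\le1$, we may assume $N^2K\le p'$. Let $f$ be the density of the full tuple. Let $\bar f$ be the average of $f(U_{\iota(1)},\dots,U_{\iota(N)})$ over all injections $\iota$ into $\{1,\dots,p'\}$. By symmetry, $\mathbb E\,\omega\varphi^\circ(V)=\operatorname{Cov}(\varphi,\bar f)$.

Terms with disjoint ranges are independent. If two ranges share $h\ge1$ indices, condition on the shared paths and apply Cauchy–Schwarz. This bounds the covariance of the two terms by $BK^h$. For two random injections, such an overlap has probability at most $\binom Nh(N/p')^h$. Therefore
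$$
\operatorname{Var}\bar f\le B(e^{N^2K/p'}-1)\le2BN^2K/p'.
$$
A second application of Cauchy–Schwarz finishes the proof. ∎

The lemma holds for any probability measure in place of $P$. We use it after the following reduction. Let $\varphi$ be symmetric in all $p$ paths, and change $s\le p/2$ designated coordinates one at a time. At each step, condition on the other $s-1$ designated paths. This gives
$$
|\mathbb E_{\tau,d}\varphi-\mathbb E_0\varphi|\le s\sup_{\varphi_1}|\mathbb E\varphi_1^\circ(z)|,\tag{A.2}
$$
where $\varphi_1$ ranges over the functions obtained by fixing $s-1$ arguments of $\varphi$. Each has $p'=p-s+1\ge p/2$ arguments.

**Lemma A.2.** Let $\varepsilon\in(0,1/2]$ and $a,A\ge C_\varepsilon$. Call an order *low* if $2t_k\le(1-\varepsilon/4)a^2$, and *high* if $2t_k\ge(1+\varepsilon/2)A^2$. Under $H_0$, with probability at least $1-C_\varepsilon p^{-\varepsilon/16}\log n$, every split satisfies
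$$
\#\{j:|Y_j(r)|>a\}\le k\ \text{ for all low }k,\qquad
\#\{j:Y_j(r)\ge A\}\ge k\ \text{ for all high }k.
$$

*Proof.* It suffices to treat the smallest low order and the largest high order.

For the low order, let $\pi=P(\sup_{[0,1]}|U|>a)$. By (A.1), the probability that at least $k$ paths exceed $a$ in modulus during a given unit interval is at most
$$
(ep\pi/k)^k\le e^{-\varepsilon ka^2/16}.
$$
We have $ka^2\ge L$, because $a^2\ge2t_k\ge L$ when $k\le\sqrt p$, and $k\ge L$ otherwise. Now sum over at most $2\log n+1$ intervals.

For the high order, write $U(x)=e^{-x/2}\{U(0)+W(e^x-1)\}$ for $x\ge0$. If $U(0)\ge A+2$ and $W\ge-1$ on $[0,e^{1/A}-1]$, then $U\ge A$ on $[0,1/A]$. The latter event therefore has probability $\pi'\ge e^{-(1-\varepsilon/4)t_k}$ when $A\ge C_\varepsilon$. Hence $p\pi'\ge\max(2k,p^{\varepsilon/4})$.

By Chernoff's bound, fewer than $k$ paths stay above $A$ on a given interval of length $1/A$ with probability at most $\exp(-p^{\varepsilon/4}/8)$. Sum over at most $2A\log n+1$ intervals, noting that $A\le\sqrt{2L}$ whenever a high order exists. ∎

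**Lemma A.3.** For every $k$,
$$
\bar F_k\le2k(1+t_k),\qquad \mathbb E_0\max_{r\in\mathcal I}|Q_k(r)-\bar F_k|^2\le C\eta_k^2 .
$$

*Proof.* We use the identity
$$
F_k(y)=\min_{\theta\ge0}\Bigl\{k\theta+\sum_j(y_j^2-\theta)_+\Bigr\},\tag{A.3}
$$
in which the minimum is attained at the $k$th largest square. A standard normal $Z$ satisfies $\mathbb E(Z^2-\theta)_+\le2e^{-\theta/2}$. Taking $\theta=2t_k$ proves the first bound.

Almost everywhere, $|\nabla F_k|^2=4F_k$. The Gaussian Poincaré inequality then bounds the variance at one split by $4\bar F_k$.

For the maximum we use the decomposition of Lyons and Zheng (1988). After a shift, the relevant times lie in $[0,x_0]$, where $x_0$ depends only on $\epsilon_0$. For smooth $F$, apply Itô's formula to $\mathbf U=(U_1,\dots,U_p)$ and to its time reversal, and subtract:
$$
2\{F(\mathbf U(x))-F(\mathbf U(0))\}=M(x)-M'(x_0)+M'(x_0-x).
$$
Both martingales have expected terminal quadratic variation $x_0\mathbb E|\nabla F(\mathbf U(0))|^2$. Doob's inequality and mollification of $F_k$ give the result. ∎

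### A.2 Dividing a long confinement among many paths

Fix $0<a<A$. Call $\varphi$ *blind* if $\varphi(y)=\varphi(y')$ whenever, at every time $x$, the vectors $y(x)$ and $y'(x)$ have the same sum of squares and the same multiset of entries outside $(a,A)$. A blind function is symmetric and is unaffected by time-dependent relabelling. It remains blind when some arguments are fixed, and $\varphi^\circ$ has the same invariance.

Let $J$ and $1/\kappa$ be positive integers with $\kappa\le1/10$ and $\kappa a\ge1$. Put $b=(1+4\kappa)a$. For an $N$-tuple $V$, write $V^\pm(x)=V(\pm x)$ for $x\ge0$.

Call $V$ *confined with constant $B\ge1$* if there are a filtration $(\mathcal F_x)$ to which $V^\pm$ are adapted, an event $\Omega_0\in\mathcal F_0$, and stopping times $\sigma_\pm\le J$ with the following properties.

1. We have $dV^\pm=(-\tfrac12V^\pm+\beta^\pm)\,dx+dW^\pm$, where $\beta^\pm$ are progressive and $(W^+,W^-)$ is a standard $2N$-dimensional Brownian motion for this filtration.
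2. Before $\sigma_\pm$, all entries of $V^\pm$ lie in $[a,b]$ and all entries of $\beta^\pm$ lie in $[-2a,2a]$. From $\sigma_\pm$ onward, $\beta^\pm=0$.
3. On $\Omega_0$, $V(0)\in[a,b]^N$. For each nonempty $S$, the measure $\mathbb P\{\Omega_0,\ V_S(0)\in\cdot\}$ has Lebesgue density at most $B$.

A direct use of Girsanov's theorem would cost a factor exponential in $Ja^2$. The next lemma makes the dependence on $J$ linear.

**Lemma A.4.** Let $V$ be confined with constant $B$. Put $N'=N(1+2J/\kappa)$, and suppose $N'e^{-2\kappa a^2}\le1/2$. For every blind $\varphi$ of $p'\ge N$ paths and every random variable $0\le\omega\le\mathbf 1_{\Omega_0}$,
$$
|\mathbb E\,\omega\varphi^\circ(V)|\le CN'\sqrt{B/p'}\,\exp(a^2/4+67\kappa a^2).
$$

*Proof.* The claim is trivial if $N'>p'/2$, so assume otherwise.

*Auxiliary paths.* For each $i\le N$, each sign, and each integer $0\le l<J/\kappa$, introduce a path $V'_{i,\pm,l}$. These paths are independent of one another and of all the original variables.

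At its *birth time* $\pm l\kappa$, such a path is uniform on $[a-1,a]$. In the outward direction $\pm$, it has extra drift $8a$ for a time $\kappa$ and is free afterward. In the opposite direction it is free. We include the birth values and these opposite halves in $\mathcal F_0$, and add the outward driving Brownian motions to the filtration.

After its period of drift, an auxiliary path is at least
$$
e^{-\kappa/2}(a-1+8\kappa a)+Z'\ge a+6.1\kappa a+Z',
$$
where $Z'$ is centered normal with variance at most $\kappa$. It therefore exceeds $b$ except with probability $e^{-2\kappa a^2}$. Let $\Gamma$ be the event that all auxiliary paths do so. Then $\mathbb P(\Gamma)\ge1/2$.

*Exchanges.* We build an $N'$-tuple $\widehat V$ of *carriers*, each initially following one path of $(V,V')$. On side $\pm$, consider the first outward time in $[l\kappa,(l+1)\kappa)\cap[0,\sigma_\pm)$ at which $V_i$ meets $V'_{i,\pm,l}$, if there is one. At that time, the two carriers following these paths exchange their futures.

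At every time, $\widehat V$ is a rearrangement of $(V,V')$. Hence
$$
\varphi^\circ(\widehat V)=\varphi^\circ(V,V').\tag{A.4}
$$
The exchanges permute driving Brownian motions at stopping times. By Lévy's characterization, the carriers are again driven by a standard Brownian motion.

On $\Gamma$, exchange $l$ occurs whenever $(l+1)\kappa\le\sigma_\pm$, because the auxiliary path crosses all of $[a,b]$. A carrier that starts on $V_i$ consequently has extra drift only during $[-\kappa,\kappa]$.

Now consider the carrier born on $V'_{i,\pm,l}$, still on $\Gamma$. After outward time $(l+2)\kappa$, it follows $V'_{i,\pm,l}$, $V'_{i,\pm,l+1}$ or $V_i$. The last case requires $\sigma_\pm<(l+2)\kappa$. In all three cases it has no further extra drift. Thus, on $\Gamma$, every carrier has integrated squared extra drift at most $(8a)^2\cdot2\kappa=128\kappa a^2$.

*Marginal densities.* Fix a set $S$ of carriers, and put $\Lambda=128\kappa a^2|S|$. Stop their extra drifts when the total integrated square reaches $\Lambda$. Let $\widetilde V_S$ solve the resulting linear equations with the same noises. On $\Gamma$, $\widetilde V_S=\widehat V_S$.

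Let $\mathbb P'$ be the Girsanov measure that removes the stopped drifts. It agrees with $\mathbb P$ on $\mathcal F_0$, and $\mathbb E'(d\mathbb P/d\mathbb P')^2\le e^\Lambda$.

Under $\mathbb P'$, the paths in $\widetilde V_S$ evolve freely and independently from their initial or birth values. On $\Omega_0$, these values have Lebesgue density at most $B$ and lie in $[0,b]$. The law of $\widetilde V_S$ restricted to $\Omega_0$ therefore has $P^S$-density at most $B(\sqrt{2\pi}e^{b^2/2})^{|S|}$. By Cauchy–Schwarz, every $\chi\ge0$ satisfies
$$
\mathbb E[\omega\mathbf 1_\Gamma\chi(\widehat V_S)]\le(BK^{|S|})^{1/2}\|\chi\|_{L^2(P^S)},
$$
where
$$
K=\sqrt{2\pi}\,e^{b^2/2+128\kappa a^2}\le3e^{a^2/2+133\kappa a^2}.
$$
By duality, Lemma A.1 applies to $\widehat V$ with weight $\omega\mathbf 1_\Gamma$. The same calculation applies to $V'$ alone, with weight $\mathbf 1_\Gamma$ and $B=1$.

*Removing the auxiliary paths.* Condition on $(V,\omega)$, and apply Lemma A.1 to $V'$ and the function $\varphi(V,\cdot)$. This gives
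$$
\bigl|\mathbb E\,\omega\mathbf 1_\Gamma\{\varphi^\circ(V,V')-\varphi^\circ(V)\}\bigr|\le2N'\sqrt{K/(p'-N)}.
$$
The event $\Gamma$ is independent of $(V,\omega)$. Using (A.4), we obtain
$$
\mathbb P(\Gamma)\,|\mathbb E\,\omega\varphi^\circ(V)|\le2N'\sqrt{BK/p'}+2N'\sqrt{K/(p'-N)},
$$
which proves the lemma. ∎

### A.3 Concealing a high excursion

Keep the notation of Section A.2, and assume $b<A$. Put $w=\kappa a$ and $M=\lceil A^2/w^2\rceil$. Let $E$ be the set of paths that stay below $A$ on $[-J,J]$ and visit $a$ in both $[-J,0]$ and $[0,J]$.

**Lemma A.5.** Suppose $w^2\ge C\log(2MJ/\kappa)$ for a sufficiently large absolute constant $C$. Let $z$ evolve freely in both directions from a fixed value $z(0)\in(b,A)$. Then every blind $\varphi$ of $p'$ paths satisfies
$$
|\mathbb E\,\mathbf 1_E(z)\varphi^\circ(z)|\le C\kappa^{-1}M^2J\,(p')^{-1/2}\exp(a^2/4+67\kappa a^2).
$$

*Proof.* The claim is trivial if $M\ge p'$, so assume otherwise. Take independent $U_0,\dots,U_M$ with law $P$, also independent of $z$. Put
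$$
h_i=a+2w+U_i,\qquad \bar h=M^{-1}\sum_{i=1}^Mh_i .
$$
Let $\Gamma_0$ be the event that $\max_i|U_i|<w$ throughout $[-J,J]$. By (A.1) and the hypothesis, $\mathbb P(\Gamma_0)\ge1/2$. Let $\Omega_0=\{\max_i|U_i(0)|<w\}$.

*Two tuples.* For a path $\zeta$, define
$$
V_i[\zeta]=h_i-\bar h+\sqrt{\bar h^2+\zeta^2/M},\qquad 1\le i\le M.
$$
Then
$$
\sum_{i=1}^MV_i[\zeta]^2=\zeta^2+\sum_{i=1}^Mh_i^2.\tag{A.5}
$$
Let $\sigma_\pm$ be the first outward time on side $\pm$ at which $z=h_0$, or $z\ge A$, or $\max_i|U_i|\ge w$, truncated at $J$. On $[-\sigma_-,\sigma_+]$, set
$$
V^{(1)}=V[h_0],\qquad V^{(0)}=(h_0,V[z]).
$$
Beyond these times, all coordinates evolve freely. The first coordinate of $V^{(0)}$ uses the noise of $z$. Its other $M$ coordinates and those of $V^{(1)}$ use the same fresh noises.

Before $\sigma_\pm$, both choices $\zeta\in\{h_0,z\}$ lie in $(a,A)$. Hence $0\le V_i[\zeta]-h_i\le\zeta/\sqrt M\le w$, and every coordinate of both tuples lies in $(a,b]$.

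On $\{z\in E\}\cap\Gamma_0$, the path $z$ starts above $h_0$ and reaches $a$ on each side while $h_0>a$. Both stopping times are therefore meeting times of $z$ and $h_0$. Between them, all entries of $(z,V^{(1)})$ and $V^{(0)}$ lie in $(a,A)$, and their sums of squares agree by (A.5). Beyond them, the two tuples coincide. Thus
$$
\varphi^\circ(z,V^{(1)})=\varphi^\circ(V^{(0)})\qquad\text{on }\{z\in E\}\cap\Gamma_0.\tag{A.6}
$$

*Confinement.* We show that $V^{(0)}$ is confined with constant $\sqrt M$, and that $V^{(1)}$ is confined with the same constant conditionally on the whole path $z$.

Put $G=\sqrt M\,\bar h$ and $H=(G^2+\zeta^2)^{1/2}$. With $\mathbf h=(h_1,\dots,h_M)$, we have
$$
V[\zeta]=(\mathbf h-\bar h\mathbf 1)+H\mathbf 1/\sqrt M .
$$
The first term is independent of $(G,\zeta)$. It is a free process projected onto $\mathbf 1^\perp$.

Before $\sigma_\pm$, Itô's formula gives
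$$
dH=\Bigl\{-\frac H2+\frac{G\sqrt M(a+2w)+2\zeta\beta_\zeta+1}{2H}\Bigr\}dx+\frac{G\,dW_G+\zeta\,dW_\zeta}{H},
$$
where $\beta_z=0$ and $\beta_{h_0}=(a+2w)/2$. The last term has unit quadratic variation rate and is orthogonal to the projected noise. When $\zeta=z$, it is also orthogonal to the noise of $h_0$. Lévy's characterization gives property 1.

The extra drift of each $V_i[\zeta]$ lies between $0$ and $a+2w+1/(2a)\le2a$. That of $h_0$ is $(a+2w)/2$. This gives property 2. The tuple $V^{(1)}$ depends on $z$ only through $\sigma_\pm$, so its verification remains valid when $z$ is held fixed.

For property 3, condition on $h_0(0)$, whose density is at most one. If $S$ is a proper subset of $\{1,\dots,M\}$, then $(\mathbf h-\bar h\mathbf 1)_S(0)$ is Gaussian with covariance determinant $1-|S|/M\ge1/M$. Its density is at most $\sqrt M$, and an independent translation preserves this bound.

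For the full set, use orthonormal coordinates along $\mathbf 1$ and $\mathbf 1^\perp$. On $\Omega_0$ we have $G\ge A\ge\zeta$ at time zero, so $dG/dH=H/G\le\sqrt2$. The joint density is then at most one. This proves property 3.

*Conclusion.* Since $\Gamma_0$ is independent of $z$, (A.6) gives
$$
\begin{aligned}
\mathbb P(\Gamma_0)\,\mathbb E\,\mathbf 1_E(z)\varphi^\circ(z)
={}&\mathbb E\,\mathbf 1_E(z)\mathbf 1_{\Gamma_0}\varphi^\circ(V^{(0)})\\
&-\mathbb E\,\mathbf 1_E(z)\mathbf 1_{\Gamma_0}\{\varphi^\circ(z,V^{(1)})-\varphi^\circ(z)\}.
\end{aligned}
$$
Apply Lemma A.4 to the first term. For the second, apply it conditionally on $z$ to the blind function $\varphi(z,\cdot)$. The assumption on $w$ implies the numerical hypothesis of that lemma. ∎

### A.4 Proofs of the main results

**Proof of Theorem 2.1.** Write $u=u_s$, $u'=(1-\varepsilon)u$ and $u''=(1-\varepsilon/2)u$. By increasing $C_\varepsilon$, we may assume that $u$ is as large as needed.

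Suppose first that $\mu^2\le u''$. Every $\mathcal K$-test is symmetric, and $\|\ell\|_2^2=e^{\mu^2}$. Lemma A.1 and (A.2) bound the total variation by $3e^{-\varepsilon u/4}$. From now on, assume $\mu^2>u''$.

*Choice of the band.* The function
$$
\psi_\mu(y)=y^2/2-(y-\mu)_+^2
$$
increases on $[0,2\mu]$ to the value $\mu^2$ and then decreases. Let $a<2\mu<A_0$ be the positive solutions of $\psi_\mu=u''$, so that $A_0=2\mu+\sqrt{2(\mu^2-u'')}$. Put $A=A_0+\varepsilon\mu\le4\mu$. Since $y^2/4\le\psi_\mu(y)\le y^2/2$ on $[0,2\mu]$, we have $u\le a^2\le4u$.

Let $k\in\mathcal K$, $a_k=\sqrt{2t_k}$ and $\mu'=\mu/(1-\varepsilon)$. The hypothesis gives $\psi_\mu(a_k)\le\psi_{\mu'}(a_k)\le u'$. Hence $a_k\notin[a,A_0]$.

If $a_k<a$, then $a^2/2-t_k\ge u''-u'\ge\varepsilon a^2/8$, so $k$ is low in the sense of Lemma A.2. If $a_k>A_0$, then $\psi_{\mu'}(A_0)>u'$ and unimodality give
$$
a_k\ge2\mu'+\sqrt{2(\mu'^2-u')}\ge A_0+2\varepsilon\mu\ge(1+\varepsilon/4)A,
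$$
so $k$ is high.

Let $\Omega$ be the event in Lemma A.2. Its indicator is blind. On $\Omega$, a high-order statistic uses only entries outside $(a,A)$. A low-order statistic equals the total sum of squares minus the $p-k$ smallest squares, and those entries also lie outside $(a,A)$. Thus $T\mathbf 1_\Omega+\mathbf 1_{\Omega^c}$ is blind for every $\mathcal K$-test $T$. By (A.2),
$$
\mathrm{TV}_{\mathcal K}(\tau,d)\le\mathbb P_0(\Omega^c)+s\sup_{\varphi\text{ blind}}|\mathbb E\varphi^\circ(z)|.\tag{A.7}
$$

*One changed coordinate.* Take $\kappa=1/\lceil2200/\varepsilon\rceil$ and $J=\lceil32\mu^2\rceil$. Then $b<A$ and $M\le17\mu^2$. The hypothesis of Lemma A.5 follows from $a^2\ge u\ge C_\varepsilon\log(2+\mu)$.

Partition the path space into
$$
E_1=\{z(0)\le b\},\qquad E_2=\{z(0)>b\}\setminus E,\qquad E_3=\{z(0)>b\}\cap E .
$$
For the first two parts we use
$$
\int_{E_i}\ell^2\,dP=e^{\mu^2}P\{U+2\mu e^{-|\cdot|/2}\in E_i\}.
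$$
For $E_1$, this is
$$
e^{\mu^2}\Phi(b-2\mu)\le e^{\psi_\mu(\min(b,2\mu))}\le e^{u''+5\kappa a^2},
$$
where $\Phi$ is the standard normal distribution function.

A path in $E_2$ either reaches $A$ on $[-J,J]$ or stays above $a$ on one half of that interval. By (A.1) and $\varepsilon\mu\ge c_0$, the first possibility contributes at most
$$
2Je^{\mu^2-(A_0-2\mu)^2/2}=2Je^{u''}.
$$
The second requires the integral of $U$ over that half to exceed $aJ-4\mu\ge J/2$. This integral is centered normal with variance at most $4J$. The contribution is therefore at most $2e^{\mu^2-J/32}\le2$.

Apply Lemma A.1 with $N=1$ to $E_1$ and $E_2$. For $E_3$, apply Lemma A.5 conditionally on $z(0)$, and use
$$
\mathbb P\{z(0)>b\}\,e^{a^2/4}\le e^{a^2/4-(a-\mu)_+^2/2}=e^{u''/2}.
$$
Since $s/\sqrt p=e^{-u/2}$ and $67\kappa a^2\le\varepsilon u/8$, the three bounds give
$$
s|\mathbb E\varphi^\circ(z)|\le C\kappa^{-1}\mu^6e^{-\varepsilon u/8}\le e^{-\varepsilon u/16}.
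$$
Substitute this and Lemma A.2 into (A.7). ∎

**Proof of Proposition 2.2.** Put $A=\sqrt t$. Every order is high in Lemma A.2 with $\varepsilon=1/2$. The high-order event in that lemma, and $\mathbf Q_{\mathcal K}$ on that event, depend only on the censored values $Y_j(r)\mathbf 1\{|Y_j(r)|\ge A\}$.

As in (A.7), it remains to bound $s|\int(\ell-1)f\,dP|$. Here $\mu=1$, and $f=\varphi^\circ$ depends only on the censored values of one path. The variables $f(U_j)$ are mutually orthogonal projections of the centered function $\varphi$. Hence $\|f\|_2^2\le1/p'$.

Let $J=\lceil t\rceil$, $\mathcal G=\sigma\{U(x):|x|\ge J\}$ and $\tilde\ell=\mathbb E(\ell\mid\mathcal G)$. The conditional mean of $U(0)$ has variance $2e^{-J}/(1+e^{-J})$. It follows that $\|\tilde\ell-1\|_2\le Ce^{-t/2}$.

Define
$$
D=\Bigl\{\sup_{|x|\le J}|U(x)|\ge A\Bigr\},\qquad D'=\{P(D\mid\mathcal G)>1/2\}.
$$
Then $P(D\cup D')\le3P(D)\le12Je^{-(A-c_0)^2/2}$.

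Off $D$, $f$ agrees with a $\mathcal G$-measurable function $f_0$. Put $f_1=f_0\mathbf 1_{(D')^c}$. Then $\|f_1\|_2^2\le2\|f\|_2^2$, the difference $f-f_1$ vanishes off $D\cup D'$, and $\int(\ell-\tilde\ell)f_1\,dP=0$. Hölder's inequality gives
$$
\Bigl|\int(\ell-1)f\,dP\Bigr|
\le\bigl\{\|\tilde\ell-1\|_2+3\|\ell-\tilde\ell\|_4P(D\cup D')^{1/4}\bigr\}\|f\|_2
\le Ce^{-t/10}p^{-1/2}.
$$
Multiplying by $s$ completes the proof. ∎

**Proof of Theorem 2.3.** The type I bound follows from Lemma A.3 and Chebyshev's inequality. For the type II bound, write $t=t_k$, $g=g(t,u_s)$ and $\gamma=\sqrt{t-u_s}\le\sqrt t$. Then $s=\sqrt k\,e^{\gamma^2/2}$. All limits below are uniform as $t\to\infty$ with $\varepsilon$ fixed.

By stochastic ordering, we can couple $Y=Y(\tau)$ with $Z\sim N(0,I_p)$ so that the pairs $(Y_j,Z_j)$ are independent and $Y_j^2\ge Z_j^2$. Put
$$
\theta_0=2t+t^{3/4},\qquad D_j=(Y_j^2-\theta_0)_+-(Z_j^2-\theta_0)_+\ge0 .
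$$
The expression defining $D_j$ is nonincreasing in the threshold. Separate the cases in which the $k$th largest $Y_j^2$ is above or below $\theta_0$. Then (A.3) gives
$$
F_k(Y)\ge\min\Bigl\{k\theta_0,\ F_k(Z)+\sum_jD_j\Bigr\}.
$$
By Lemma A.3, $k\theta_0$ exceeds the critical value for large $t$, and $F_k(Z)=\bar F_k+O_{\mathbb P}(\eta_k)$. It therefore suffices to show that $\sum_jD_j\ge c_\varepsilon t\sqrt k$ with probability tending to one.

Call $j$ *large* if $|d_j|\ge(1+\varepsilon/2)g$. Large coordinates have total energy at least $\varepsilon sg^2\ge\varepsilon st/6$. Call a large coordinate *strong* if also $|d_j|\ge(1+\varepsilon/4)\sqrt{2t}$.

Suppose the strong coordinates have energy at least $\varepsilon st/12$. Each satisfies $D_j\ge c_\varepsilon d_j^2$ with probability $1-o(1)$. By Markov's inequality, those that fail carry at most half of the strong energy with probability $1-o(1)$. Since $s\ge\sqrt k$, the required bound follows.

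Otherwise, at least $\varepsilon s/48$ coordinates are large but not strong. Their existence implies $g\le(1-\varepsilon/6)\sqrt{2t}$, and hence $\gamma\ge\varepsilon\sqrt{2t}/6$. For large $t$,
$$
\sqrt{\theta_0+1}-(1+\varepsilon/2)g\le\gamma-\varepsilon g/2+t^{1/4}\le(1-\varepsilon/6)\gamma .
$$
Each such coordinate therefore satisfies
$$
\mathbb P(D_j\ge1)\ge\Phi\{-(1-\varepsilon/6)\gamma\}-e^{-t}\ge e^{-\gamma^2/2+c_\varepsilon t}.
$$
The number of these independent events that occur has mean at least $(\varepsilon/48)\sqrt k\,e^{c_\varepsilon t}$. By Chebyshev's inequality, it exceeds half its mean with probability $1-o(1)$. ∎

**Proof of Proposition 3.1.** Let $T_p$ reject when $\max_{r\in\mathcal I}Q_p(r)>p+C\sqrt p$. Under $(\tau,d)$, $Q_p(\tau)$ has mean $p+\|d\|_2^2$ and variance $2p+4\|d\|_2^2$. By Lemma A.3 and Chebyshev's inequality, suitable constants give $T_p$ risk at most $\alpha/4$ on $\Theta(p,C'\sqrt p)$. This proves the first assertion.

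For $u\le t\le L$, put $k(t)=\lfloor pe^{-t}\rfloor$. Then
$$
t\le t_{k(t)}\le t+\log2,\qquad g(t_{k(t)},u)\le g(t,u)+2.\tag{A.8}
$$
Theorem 2.3 with $k=k\{\min(2u_s,L)\}$ gives the asymptotic upper bound.

For the lower bound, fix $\tau\in\mathcal I$ and choose $\nu$ so that $\mathbb ES_n=0$. Then $Y(\tau)\sim N(d,I_p)$ is sufficient. By averaging over permutations, we need only consider symmetric tests. Let $d$ have $s$ nonzero entries equal to $\mu=(1-\varepsilon)\mu_*$, where $\mu_*=\mu_*(u_s)$ and $\varepsilon\le1/2$.

Put $y=\sqrt{2L}$ and $\Xi(\mu)=\mu^2-(2\mu-y)_+^2/2$. We have
$$
\int_{z\le y}\ell^2\,d\Phi\le e^{\Xi(\mu)},\qquad \Phi(\mu-y)\le p^{-1/2}e^{\Xi(\mu)/2}.
$$
Apply Lemma A.1 and (A.2) on the real line. The power exceeds the size by at most $Ce^{\{\Xi(\mu)-u_s\}/2}$.

Finally, $\Xi(\mu_*)=u_s$ and $\Xi'(v)=2\min(v,y-v)\ge2(\mu_*-v)$ on $[\mu,\mu_*]$. Hence $\Xi(\mu)\le u_s-\varepsilon^2\mu_*^2\le(1-\varepsilon^2)u_s$, and the risk tends to one. ∎

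**Proof of Theorem 3.2.** Put $\lambda=(L/\log L)^{1/(m-1)}$.

*Upper bound.* Let $u_1=\max(u_0,\log\lambda)$, where $u_0$ is a large constant. Put $\vartheta_j=L(2\lambda)^{-j}$ for $j\ge0$. Use the order $p$ and the orders $k(\vartheta_j)$ with $\vartheta_j>u_1$. Since $\vartheta_{m-1}=2^{1-m}\log L\le\log\lambda$, there are at most $m$ orders.

Reject when any of the corresponding tests $T_k$ rejects. The type I error is at most $\alpha/4+Cu_0^{-1/4}\le\alpha/2$.

If $u_s>u_1$, some retained level satisfies $u_s\le\vartheta_j\le2\lambda u_s$. By Theorem 2.3, energy $C\lambda su_s$ gives type II error at most $\alpha/2$. By Proposition 3.1, this energy is at most $2C\lambda\rho_*(s)$.

If $u_s\le u_1$, monotonicity and Proposition 3.1 give
$$
\rho_*(s)\ge\rho_*(\lfloor\sqrt p\,e^{-u_1/2}\rfloor)\ge c\sqrt{p/\lambda}.
$$
The test $T_p$ therefore succeeds at energy $C\lambda\rho_*(s)$.

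*Lower bound.* There is a constant $C_1\ge20$ such that the following holds for large $p$:
$$
\text{if } y\ge2,\ \ C_1\log y\le t\le L/4,\ \text{ and no }t_k\text{ lies in }[t,yt),\ \text{ then }\mathcal R(\mathcal K)\ge cy.\tag{A.9}
$$
To see this, take $s=\lfloor\sqrt p\,e^{-t}\rfloor$ and $\mu=\sqrt{yt}/5$. Then $2t\le u_s\le2t+2$, and
$$
\mu_{\mathcal K}(u_s/2)\ge(\sqrt2-1)\sqrt{yt}\ge2\mu .
$$
For large $C_1$, Theorem 2.1 applies with $\varepsilon=1/2$ and gives total variation below $1-\alpha$. Since $\rho_*(s)\le3su_s$, we obtain $\mathcal R(\mathcal K)\ge\mu^2/(3u_s)\ge cy$.

Because every cost is at least one, we may assume that $\lambda$ exceeds a large constant. Put $y=\lambda/(4C_1)$ and $\vartheta_j=C_1y^j\log\lambda$ for $0\le j\le m$. Then $\vartheta_{m-1}\le L/4$. One of the $m+1$ intervals
$$
[0,\vartheta_0),\ [\vartheta_0,\vartheta_1),\ \dots,\ [\vartheta_{m-1},\vartheta_m)
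$$
contains no $t_k$ with $k\in\mathcal K$.

If it is not the first, (A.9) gives the result. If it is the first, apply Proposition 2.2 with $s=\lfloor\lambda\sqrt p\rfloor$ and $t=\vartheta_0$. The total variation is at most $C/\lambda+o(1)<1-\alpha$. Hence $\mathcal R(\mathcal K)\ge s/\rho_*(s)\ge c\lambda$. ∎

**Proof of Corollary 3.3.** Here $u_s\sim2C\log L$. Every level in the library is at most $\log(1/q_0)$ or at least $L-\log k_0$. With $\varepsilon=1/100$ and $p$ large,
$$
(1-\varepsilon)\mu_{\mathcal K}\{(1-\varepsilon)u_s\}\ge0.99(\sqrt2-1)\sqrt{L-\log k_0}\ge\sqrt{L/6}.
$$
For large $C$, Theorem 2.1 applies and gives the first assertion. The second follows because $\rho_*(s)\sim2Cs\log L$. ∎

**Proof of Theorem 3.4.** Fix a small $\varepsilon>0$.

*Upper bound.* Evaluate $\xi_\pm$ at $R=(1+\varepsilon)R_p$, and put $\vartheta_j=L(\xi_-/\xi_+)^j$ for $0\le j<m$. The intervals $[\vartheta_j/\xi_+,\vartheta_j/\xi_-]$ are adjacent and cover $[\underline u,L/2]$.

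By (1), each $u$ in this range has a level $\vartheta_j\ge u$ with $g^2(\vartheta_j,u)\le R\mu_*^2(u)$. For $u>L/2$, the level $\vartheta_0=L$ attains $\mu_*(u)$.

Use the orders $k(\vartheta_j)$ with $\vartheta_j\ge\underline u$, and reject when any of their tests rejects. The ratio $\xi_+/\xi_-$ is bounded away from one, so the type I error is at most $C_\varepsilon\underline u^{-1/4}$. Theorem 2.3, (A.8) and Proposition 3.1 bound the cost by $\{1+o(1)\}(1+\varepsilon)^3R_p$.

*Lower bound.* Let $|\mathcal K|\le m$ and $R=\mathcal R(\mathcal K;\mathcal S)$. We may assume $R\le R_p$.

For $s\in\mathcal S$, put $\mu^2=(1+\varepsilon)R\mu_*^2(u_s)$. For large $p$ we have $s\mu^2>R\rho_*(s)$. An interior change with $s$ entries equal to $\mu$ therefore has total variation at least $1-\alpha$. Also, $\log(2+\mu)=o(u_s)$ uniformly. Theorem 2.1 forces
$$
\mu_{\mathcal K}^2\{(1-\varepsilon)u_s\}\le(1+\varepsilon)(1-\varepsilon)^{-2}R\,\mu_*^2(u_s),\qquad s\in\mathcal S.\tag{A.10}
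$$
Consecutive values of $u_s$ differ by less than two, and $\mu_{\mathcal K}$ is nondecreasing. With $R'=(1+\varepsilon)^2(1-\varepsilon)^{-3}R$, it follows for large $p$ that
$$
\mu_{\mathcal K}^2(u)\le R'u\qquad\text{whenever }(1-\varepsilon)\underline u\le u\le(1-\varepsilon)(L/2-2).
$$
Now evaluate $\xi_\pm$ at $R'$. By (1), the intervals $[t_k/\xi_+,t_k/\xi_-]$, $k\in\mathcal K$, cover this range.

Taking $s=1$ in (A.10) shows that one order has $t_k\ge(1-\varepsilon)L$. Its interval lies at or above $(1-\varepsilon)L/\xi_+$. Since $R'\ge1+\varepsilon$, we have $L/\xi_+\le L/2-2$ for large $p$. The other orders, of which there are at most $m-1$, must therefore cover $[(1-\varepsilon)\underline u,(1-\varepsilon)L/\xi_+)$.

Comparing logarithmic lengths gives
$$
(\xi_+/\xi_-)^{m-1}\ge L/(\underline u\,\xi_+),
$$
which also holds if that interval is empty. Hence $R'\ge R_p$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
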